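\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\mean}[1]{\overline{#1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{On the largest possible cost of entrainment in the ribosome flow model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ribosome flow model (RFM) describes one-way transport along a chain of $n$ sites. It was recently shown that the average production rate $R_P$ under $T$-periodic transition rates never exceeds the production rate $R_C$ under constant rates with the same averages. We ask how much production can be lost by timing alone. For every $n$, every period and all positive averages, we find the minimum of $R_P$ over nonnegative periodic rates, and all the minimizers. A control is a minimizer exactly when each rate is active in a single phase per period, during which its neighbors vanish. The order of the phases is irrelevant. This determines the full range of the gain of entrainment, and yields
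\[
1/R_P<1/R_C+T,
\]
which is best possible for every $n\geq 2$. Thus, however long the chain, periodic modulation adds less than one period to the mean time between proteins. We also solve the problem when the rates are proportional in pairs along the whole chain. The sharp bound is then $R_P>(1-\exp(-TR_C))/T$.
\end{abstract}

\section{Introduction}

The totally asymmetric simple exclusion process (TASEP) is a standard model for particles that move in one direction along a lattice and block one another~\cite{BE}. Its mean-field counterpart, the ribosome flow model (RFM), was introduced to describe mRNA translation~\cite{Reuveni}. The RFM has $n$ sites and $n+1$ transition rates, and its output is the protein production rate.

Transition rates may oscillate, for example because of the cell cycle or, in a traffic interpretation, because of traffic lights. Ref.~\cite{MST} showed that under positive $T$-periodic rates all solutions of the RFM approach one periodic solution. Let $R_P$ be the average production rate along this solution, and let $R_C$ be the steady production rate when each rate is replaced by its average. The difference $R_P-R_C$ is the \emph{gain of entrainment} (GOE).

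Work on the GOE has concentrated on its sign. Refs.~\cite{Sadeghi,Katriel} treated a single site with a periodic inflow. Ofir, Kriecherbauer, Gr\"une and Margaliot~\cite{Ofir} proved that $R_P\leq R_C$ in any dimension when the rates are \emph{proportional in pairs}, and conjectured that this assumption can be dropped. Ref.~\cite{Katz} showed that the GOE vanishes to first order in the amplitude. Massas and Margaliot~\cite{MM} proved the conjecture, and showed that $R_P=R_C$ only when all the rates are proportional. Zhou~\cite{Zhou} extended their result to a class of nonlinear exclusion laws, and found other laws with a positive GOE.

Entrainment in the RFM therefore has a cost, and it is natural to ask how large this cost can be. \emph{Given the period and the average rates, which timing is the worst, and how much does it still produce?} In particular, can badly timed rates cause losses that add up along the chain, so that a long chain produces almost nothing? The exact formulas for the loss in~\cite{Katriel,MM,Zhou} do not answer this, as they involve the unknown periodic solution. To our knowledge, the question has not been studied.

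We answer it for all $n$, all periods and all positive averages. The minimal production rate solves a system of $n+1$ scalar equations, and the minimizers have a simple description (Theorem~\ref{thm:main}). Losses do not add up: there is a sharp lower bound on $R_P$ that involves only $R_C$ and $T$ (Theorem~\ref{thm:univ}). The paired rates of~\cite{Ofir} turn out to be exactly solvable as well, because a site between two proportional rates can be eliminated from the averaged equations. An example shows that our description of the minimizers does not extend to three consecutive proportional rates.

Our starting point is the method of~\cite{Ofir}, which integrates the derivatives of each density and of its square over a period. We do the same for an arbitrary function of the density. This gives a version of the level-crossing principle of queueing theory~\cite{BP}, and shows that the flow-weighted distribution of a density can be no more spread out than a certain uniform distribution. Classical rearrangement inequalities~\cite{HLP} and a comparison argument along the chain then identify the worst case. One consequence, the irrelevance of the order of the phases, has a known analogue in the relation between ordered and sublattice updates of the discrete-time TASEP~\cite{RS,RSSS}. The main point here is that such schedules are extremal among \emph{all} periodic controls.

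Section~\ref{sec:pre} sets up the problem, Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:disc} lists some open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{The Ribosome Flow Model}

The RFM is the system
\begin{equation}\label{eq:rfm}
\dot x_i=u_{i-1}x_{i-1}(1-x_i)-u_ix_i(1-x_{i+1}),\qquad i=1,\dots,n,
\end{equation}
on the invariant cube $[0,1]^n$, with $x_0:=1$ and $x_{n+1}:=0$. Here $x_i$ is the density at site $i$, and $u_i$ is the transition rate from site $i$ to site $i+1$.

Fix $T>0$ and $\mean u_0,\dots,\mean u_n>0$. For the constant rates $u_i\equiv\mean u_i$ there is a unique equilibrium $e\in(0,1)^n$~\cite{MT}. With $e_0:=1$ and $e_{n+1}:=0$, it satisfies
\begin{equation}\label{eq:eq}
\mean u_ie_i(1-e_{i+1})=R_C,\qquad i=0,\dots,n.
\end{equation}

\subsection{Gain of Entrainment in the RFM}

We call a control $u$ \emph{admissible} if each $u_i$ is bounded, measurable, nonnegative and $T$-periodic, with average $\mean u_i$. Statements about controls are understood almost everywhere. We regard periodic functions as functions on the circle $\mathbb R/T\mathbb Z$, and an \emph{arc} is an interval on this circle.

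The rates must be allowed to vanish for the worst case to be attained. We therefore record a routine extension of the entrainment theorem in~\cite{MST}.

\begin{proposition}\label{prop:entr}
For every admissible $u$, the RFM has a unique $T$-periodic solution $\gamma$ in $[0,1]^n$. It takes values in $(0,1)^n$, attracts every solution in the cube, and depends continuously on $u$ in the supremum norm.
\end{proposition}

\begin{proof}
Brouwer's theorem gives a periodic solution $\gamma$. Put
\[
J_i:=u_i\gamma_i(1-\gamma_{i+1}),\qquad i=0,\dots,n.
\]
Since $\dot\gamma_i=J_{i-1}-J_i$, the number $Q:=\int_0^TJ_i\diff t$ is independent of $i$. If $Q=0$, then $\gamma$ is constant and $\gamma_i(1-\gamma_{i+1})=0$ for all $i$. This forces $\gamma_0=\dots=\gamma_{n+1}=1$, a contradiction. So $Q>0$, and both $\gamma_i$ and $1-\gamma_i$ are positive somewhere, for $i=1,\dots,n$. The inequalities $-u_i\gamma_i\leq\dot\gamma_i\leq u_{i-1}(1-\gamma_i)$ and periodicity show that they are positive everywhere.

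Let $x$ be another solution. As the vector field is quadratic, $x-\gamma$ solves a linear system whose matrix $M(t)$ is the Jacobian at $(x+\gamma)/2$. This point stays in some cube $[\varepsilon,1-\varepsilon]^n$ with $\varepsilon>0$. The matrix $M$ is Metzler, its diagonal is bounded below by some $-\beta$, and $M_{i+1,i}\geq\varepsilon u_i$. Its column sums are nonpositive, and the last one is at most $-u_n$. Hence the transition matrix over any interval of length $T$ is nonnegative with column sums at most one. Its $(i+1,i)$ entry is at least $\varepsilon T\mean u_i\exp(-\beta T)$, and its last column sum is at most $1-T\mean u_n\exp(-\beta T)$. The $\ell^1$ norm of a product of $n$ such matrices is bounded by a constant less than one. This proves attraction and uniqueness. Continuity follows because $\gamma(0)$ is the unique fixed point of a self-map of a compact set that depends continuously on $u$.
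\end{proof}

We keep the notation $J_i$ and $Q$. Thus $Q$ is the production per period, and $R_P=Q/T$.

\subsection{Locked Sites and Sequential Controls}

To treat unconstrained and paired rates together, fix a proper subset $L\subset\{1,\dots,n\}$ with no two consecutive elements. The sites in $L$ are called \emph{locked}, and those in $F:=\{1,\dots,n\}\setminus L$ are called \emph{free}. Let $\mathcal U_L$ be the set of admissible controls such that
\[
u_{i-1}/\mean u_{i-1}=u_i/\mean u_i\quad\text{for all } i\in L.
\]
For $L=\emptyset$ there is no constraint. If $L$ is the set of all even sites or the set of all odd sites, we speak of the \emph{paired case}. It includes all six cases of~\cite[Theorem~1]{Ofir}.

A \emph{link} is a pair $(i,j)$ of consecutive elements $i<j$ of $F\cup\{0,n+1\}$. A \emph{short} link has $j=i+1$ and carries the rate $u_i$. A \emph{long} link has $j=i+2$ and carries the proportional rates $u_i,u_{i+1}$. Every link has at least one free endpoint. For $x,y>0$, define
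\[
c_{ij}(x,y):=
\begin{cases}
\dfrac{1}{\mean u_ixy},& j=i+1,\\[2ex]
\dfrac{1}{\mean u_ix}+\dfrac{1}{\mean u_{i+1}y},& j=i+2.
\end{cases}
\]
Each $c_{ij}$ is strictly convex. The functions $-\partial_xc_{ij}$ and $-\partial_yc_{ij}$ are positive, and nonincreasing in both variables.

By~\eqref{eq:eq}, $c_{ij}(e_i,1-e_j)=1/R_C$ on every link. Consequently, for any numbers $y_i\in(0,1)$, $i\in F$, with $y_0:=1$ and $y_{n+1}:=0$, we have the Collatz--Wielandt type inequalities
\begin{equation}\label{eq:cw}
\min_{(i,j)}c_{ij}(y_i,1-y_j)\leq 1/R_C\leq\max_{(i,j)}c_{ij}(y_i,1-y_j).
\end{equation}
Indeed, the leftmost link with $y_j\leq e_j$ also has $y_i\geq e_i$, which gives the first inequality. The second is symmetric.

\begin{definition}\label{def:seq}
A control $u\in\mathcal U_L$ is \emph{sequential} if:
\begin{enumerate}[(a)]
\item for every free site $i$, the circle splits into two arcs such that $u_i$ vanishes on the first and $u_{i-1}$ vanishes on the second; and
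\item whenever sites $i$ and $i+1$ are both free, $u_i$ vanishes outside an arc on which $u_{i-1}$ and $u_{i+1}$ vanish.
\end{enumerate}
\end{definition}

For $L=\emptyset$, this says that each rate has one ``green'' phase per period, during which its neighbors are ``red''. Smooth sequential controls exist for every $L$: give the links disjoint time windows, in any order.

\section{Main Results}\label{sec:main}

Consider the following equations for the unknowns $q$ and $b_i$, $i\in F$:
\begin{equation}\label{eq:sys}
\int_0^q c_{ij}(b_i+\sigma,\;1-b_j-q+\sigma)\diff\sigma=T\qquad\text{for every link }(i,j).
\end{equation}
Here the first argument of $c_{ij}$ is replaced by $1$ if $i=0$, and the second is replaced by $1$ if $j=n+1$. There are $|F|+1$ equations, and all the integrals are elementary.

\begin{theorem}\label{thm:main}
Fix $n\geq1$, $T>0$, positive averages $\mean u_i$, and a proper subset $L$ of the sites with no two consecutive elements. Then~\eqref{eq:sys} has a unique solution with $0<q<1$ and $0<b_i<1-q$. Let $R_W:=q/T$, where $W$ stands for worst.
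\begin{enumerate}[(I)]
\item Every $u\in\mathcal U_L$ satisfies $R_P\geq R_W$.
\item Equality holds if and only if $u$ is sequential.
\item The set of values of $R_P$ on $\mathcal U_L$ is $[R_W,R_C]$. Its set of values on the positive controls in $\mathcal U_L$, and also on the smooth positive ones, is $(R_W,R_C]$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:univ}
For every $n\geq1$ and every admissible control,
\begin{equation}\label{eq:u1}
R_P>\frac{R_C}{1+TR_C},\qquad\text{that is,}\qquad \frac1{R_P}<\frac1{R_C}+T.
\end{equation}
In the paired case, every $u\in\mathcal U_L$ satisfies
\begin{equation}\label{eq:u2}
R_P>\frac{1-\exp(-TR_C)}{T}.
\end{equation}
For every $n\geq2$, $T>0$ and $R_C>0$, each of these lower bounds is the infimum of $R_P$ over the respective class of controls and over all averages that yield this value of $R_C$.
\end{theorem}

We first comment on these statements. The upper endpoint in assertion~(III) is the theorem of Massas and Margaliot~\cite{MM}. Assertion~(II) implies that a ``green wave'' in which neighboring green phases do not overlap is a worst possible schedule, whichever way it travels. Large rates are not needed to reach the worst case. Alternating between the even-numbered and the odd-numbered links every half period gives a sequential control with $u_i\in\{0,2\mean u_i\}$. Finally, $1/R_P$ is the mean time between proteins, so~\eqref{eq:u1} says that bad timing along the entire chain adds less than one period to this time.

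\begin{example}
Let $L=\emptyset$. For $n=1$, Eq.~\eqref{eq:sys} gives
\[
q=\frac{2}{\coth(T\mean u_0/2)+\coth(T\mean u_1/2)},
\]
in agreement with the two-phase orbit computed in~\cite[Lemma~5]{Sadeghi}. For $n=2$, $T=1$, $\mean u_0=\mean u_2=\log 3$ and $\mean u_1=8/3$, the solution is $q=1/2$, $b_1=b_2=1/4$. Here $R_C\approx0.584$, and positive periodic controls produce exactly the rates in $(1/2,R_C]$.
\end{example}

The proofs rest on three auxiliary results. The first concerns the density at a site as seen by the particles that pass through it.

\begin{proposition}\label{prop:law}
Let $u$ be admissible and $i\in\{1,\dots,n\}$. Then $\gamma_i(t)$ has the same distribution $\mu_i$ under the two probability measures $J_{i-1}\diff t/Q$ and $J_i\diff t/Q$. The quantile function $X_i:[0,1]\to(0,1)$ of $\mu_i$ runs from $\min\gamma_i$ to $\max\gamma_i$, and
\begin{equation}\label{eq:lip}
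0\leq X_i(s')-X_i(s)\leq Q(s'-s)\qquad\text{for } s\leq s'.
\end{equation}
\end{proposition}

\begin{proof}
For any continuous $f$,
\[
\int_0^Tf(\gamma_i)(J_{i-1}-J_i)\diff t=\int_0^Tf(\gamma_i)\dot\gamma_i\diff t=0,
\]
so the two distributions agree. Let $I$ be an arc leading from a minimum of $\gamma_i$ to a maximum. If $f\geq0$, then
\[
\int_{\min\gamma_i}^{\max\gamma_i}f(x)\diff x=\int_If(\gamma_i)\dot\gamma_i\diff t\leq\int_0^Tf(\gamma_i)J_{i-1}\diff t=Q\int f\diff\mu_i.
\]
Thus the support of $\mu_i$ is the range of $\gamma_i$, and on this range $Q\mu_i$ dominates Lebesgue measure. The open interval $(X_i(s),X_i(s'))$ has $\mu_i$-measure at most $s'-s$, and~\eqref{eq:lip} follows.
\end{proof}

A \emph{profile} is a family $X=(X_i)_{i\in F}$ of continuous nondecreasing functions from $[0,1]$ to $(0,1)$, completed by $X_0\equiv1$ and $X_{n+1}\equiv0$. The \emph{profile of a control} consists of the quantile functions in Proposition~\ref{prop:law}. For any profile and any link, put
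\[
C_{ij}(X):=\int_0^1c_{ij}\bigl(X_i(s),\,1-X_j(1-s)\bigr)\diff s.
\]
The substitution $\sigma=qs$ shows that~\eqref{eq:sys} is equivalent to
\begin{equation}\label{eq:affine}
C_{ij}(X)=T/q\ \text{ on every link},\qquad\text{where } X_i(s)=b_i+qs,\quad i\in F.
\end{equation}

The next result bounds the production rate in terms of the profile. It is also the step at which the locked sites disappear.

\begin{proposition}\label{prop:link}
Let $X$ be the profile of $u\in\mathcal U_L$. Then, on every link,
\begin{equation}\label{eq:link}
1/R_P\leq C_{ij}(X).
\end{equation}
Equality always holds, except possibly on short links with two free endpoints. On such a link it holds if and only if the pair $(\gamma_i,\gamma_{i+1})$ under $J_i\diff t/Q$ has the same distribution as $(X_i(s),X_{i+1}(1-s))$ with $s$ uniform on $[0,1]$.
\end{proposition}

\begin{proof}
On a long link, let $v:=u_i/\mean u_i=u_{i+1}/\mean u_{i+1}$. Then
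\[
\frac{J_i}{\mean u_i\gamma_i}+\frac{J_{i+1}}{\mean u_{i+1}(1-\gamma_{i+2})}=v(1-\gamma_{i+1})+v\gamma_{i+1}=v.
\]
Integrating over a period, dividing by $Q$ and using Proposition~\ref{prop:law} gives $C_{ij}(X)=T/Q$.

On a short link, write $\xi:=\gamma_i$ and $\eta:=1-\gamma_{i+1}$, and let $\mathbb P$ and $\mathbb E$ refer to $J_i\diff t/Q$. Since $J_i/(\xi\eta)=u_i$,
\begin{equation}\label{eq:short}
\frac1{R_P}=\mathbb E\,c_{ij}(\xi,\eta)=\frac1{\mean u_i}\int_0^\infty\!\!\int_0^\infty\frac{\mathbb P(\xi\leq x,\ \eta\leq y)}{x^2y^2}\diff x\diff y.
\end{equation}
The numerator is at most $\min\{\mathbb P(\xi\leq x),\mathbb P(\eta\leq y)\}$. By Proposition~\ref{prop:law}, the quantile functions of $\xi$ and $\eta$ are $X_i(s)$ and $1-X_{i+1}(1-s)$, so this minimum is their joint distribution function for uniform $s$. This proves~\eqref{eq:link}, with equality exactly when the two joint distributions coincide. They do coincide if $i=0$ or $i=n$, since then $\xi$ or $\eta$ is constant.
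\end{proof}

The third result is a comparison principle. It says that if a profile is changed without becoming less spread out at any site, then at least one of the numbers $C_{ij}$ increases.

\begin{proposition}\label{prop:comp}
Let $X$ and $Z$ be profiles such that $Z_i-X_i$ is nondecreasing for every $i\in F$. If $C_{ij}(X)\geq C_{ij}(Z)$ on every link, then $X=Z$.
\end{proposition}

\begin{proof}
Let $d_i:=\int_0^1(X_i-Z_i)\diff s$, so that $d_0=d_{n+1}=0$. We claim that on any link
\begin{equation}\label{eq:claim}
d_i\geq0\geq d_j\quad\Longrightarrow\quad X_i=Z_i\ \text{ and }\ X_j=Z_j.
\end{equation}
Assume that $d_i\geq0\geq d_j$. The functions
\[
g(s):=Z_i(s)-X_i(s),\qquad h(s):=X_j(1-s)-Z_j(1-s)
\]
are nondecreasing and have nonpositive integrals. Let $\alpha(s)$ and $\beta(s)$ be the values of $-\partial_xc_{ij}$ and $-\partial_yc_{ij}$ at $(X_i(s),1-X_j(1-s))$. Both are positive and nonincreasing in $s$. Convexity, followed by Chebyshev's inequality for oppositely ordered functions, gives
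\[
C_{ij}(Z)-C_{ij}(X)\geq-\int_0^1(\alpha g+\beta h)\geq-\int_0^1\alpha\int_0^1g-\int_0^1\beta\int_0^1h\geq0.
\]
By strict convexity, the first inequality is strict unless $g=h=0$. The left-hand side is nonpositive by assumption, and this proves~\eqref{eq:claim}.

If some $d_i$ is positive, the link starting at the last such index violates~\eqref{eq:claim}. If some $d_j$ is negative, the link ending at the first such index violates it. Hence all the $d_i$ vanish, and~\eqref{eq:claim} applies to every link.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u$ be sequential, with profile $X$. On the first arc in Definition~\ref{def:seq}(a), site $i$ receives its entire inflow $Q$ and has no outflow. So $X_i(1)-X_i(0)\geq Q$, and~\eqref{eq:lip} forces $X_i(s)=b_i+Qs$, where $b_i:=\min\gamma_i\in(0,1-Q)$. On the arc in Definition~\ref{def:seq}(b), $\gamma_i$ falls by $Q$ and $\gamma_{i+1}$ rises by $Q$, while their sum is constant. Thus
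\begin{equation}\label{eq:sum}
\gamma_i+\gamma_{i+1}=b_i+b_{i+1}+Q\qquad\text{almost everywhere with respect to } J_i\diff t.
\end{equation}
For the profile $X_i(s)=b_i+Qs$, this is exactly the equality condition in Proposition~\ref{prop:link}. Hence~\eqref{eq:affine} holds with $q=Q$. As sequential controls exist, Eq.~\eqref{eq:sys} has a solution.

Given two solutions with $q\leq q'$, Proposition~\ref{prop:comp} applies to the profiles $b_i+qs$ and $b_i'+q's$, and shows that they are equal. So the solution $(q,b)$ is unique, and every sequential control has $R_P=R_W$. Write $Z_i(s):=b_i+qs$.

Now let $u\in\mathcal U_L$ be any control with $Q\leq q$, and let $X$ be its profile. By~\eqref{eq:lip}, each $Z_i-X_i$ is nondecreasing. By~\eqref{eq:link},
\[
C_{ij}(X)\geq T/Q\geq T/q=C_{ij}(Z)
\]
on every link. Proposition~\ref{prop:comp} gives $X=Z$. Therefore $Q=q$, which proves~(I), and equality holds in~\eqref{eq:link} on every link.

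To finish the proof of~(II), we show that this $u$ is sequential. Since $\gamma$ lies in $(0,1)^n$, the rate $u_i$ vanishes exactly where $J_i$ does. Let $i$ be free, and let $I$ be an arc from a minimum of $\gamma_i$ to a maximum. As $X_i=Z_i$, we have $\int_I(J_{i-1}-J_i)\diff t=Q$. Hence $J_i=0$ on $I$ and $J_{i-1}=0$ on the complementary arc $I'$, which is~(a).

Suppose that $i+1$ is also free. Equality in~\eqref{eq:link} gives~\eqref{eq:sum}. Let $K$ be the smallest closed subarc of $I'$ outside which $J_i$ vanishes. Both endpoints of $K$ belong to the support of $J_i\diff t$, so by continuity $\gamma_i+\gamma_{i+1}$ takes the same value at both. On $K$ we have $J_{i-1}=0$, so the derivative of this sum is $-J_{i+1}\leq0$. It follows that $J_{i+1}=0$ on $K$, which is~(b).

For~(III), we need the bound $R_P\leq R_C$ of~\cite{MM} for all admissible controls. Let $m_i$ be the mean of $\mu_i$, with $m_0:=1$ and $m_{n+1}:=0$. Apply Jensen's inequality to~\eqref{eq:short} on short links and to $1/R_P=C_{ij}(X)$ on long links. This gives $1/R_P\geq c_{ij}(m_i,1-m_j)$ on every link, so $R_P\leq R_C$ by~\eqref{eq:cw}.

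Finally, take a smooth sequential control $u$. The controls $(1-\varepsilon)u+\varepsilon\mean u$, $0\leq\varepsilon\leq1$, lie in $\mathcal U_L$ and are positive for $\varepsilon>0$. Along this family $R_P$ varies continuously from $R_W$ to $R_C$. A positive control is never sequential, and~(III) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
For~\eqref{eq:u1} take $L=\emptyset$ and $\nu:=2$. For~\eqref{eq:u2} take the paired set $L$ and $\nu:=1$. Let $(q,b)$ solve~\eqref{eq:sys}. Put $y_i:=b_i/(1-q)\in(0,1)$ for $i\in F$, and $w:=1-q+\sigma\leq1$. For $\sigma>0$ and free sites $i,j$,
\[
b_i+\sigma>y_iw,\qquad 1-b_j-q+\sigma>(1-y_j)w.
\]
In the paired case no short link has two free endpoints. So in both cases the integrand in~\eqref{eq:sys} is less than $w^{-\nu}c_{ij}(y_i,1-y_j)$, where $y_0:=1$ and $y_{n+1}:=0$. Choosing the link that attains the minimum in~\eqref{eq:cw}, we obtain
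\begin{equation}\label{eq:G}
TR_C<G_\nu(q):=\int_0^q\frac{\diff\sigma}{(1-q+\sigma)^\nu}.
\end{equation}
Since $G_2(q)=q/(1-q)$, $G_1(q)=-\log(1-q)$ and $R_P\geq q/T$, this proves both bounds.

To prove sharpness, fix $\lambda>0$ and a free site $i$, with $i<n$ if $\nu=2$. Let $\mean u_i=\lambda$, and let all the other averages equal $M\to\infty$. Then $R_C\leq\lambda$. Working through~\eqref{eq:eq} from the two ends shows that $e_1,\dots,e_i\to1$ and $e_{i+1},\dots,e_n\to0$, so $R_C\to\lambda$. After multiplying all the averages by $\lambda/R_C$, we have $R_C=\lambda$ exactly and $\mean u_i\to\lambda$.

On the link starting at $i$, the integrand in~\eqref{eq:sys} is at least $w^{-\nu}/\mean u_i$. Together with~\eqref{eq:G}, this yields $T\lambda<G_\nu(q)\leq T\mean u_i$. Hence $G_\nu(q)\to T\lambda$, that is, $R_W$ tends to the stated bound.
\end{proof}

For equal averages, the worst case has a closed form in the limit of a long chain.

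\begin{corollary}
Suppose that $\mean u_i=\lambda$ for all $i$. Define
\[
r:=\frac{\lambda}{2+\sqrt{4+\lambda^2T^2}}\quad\text{if } L=\emptyset,\qquad
r:=\frac1T\tanh\frac{\lambda T}{4}\quad\text{in the paired case}.
\]
Then $R_W>r$ for every $n$, and $R_W\to r$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The number $p:=Tr\in(0,1)$ solves
\[
\frac{4p}{1-p^2}=\lambda T,\qquad\text{respectively}\qquad 2\log\frac{1+p}{1-p}=\lambda T.
\]
Hence the profile $Z_i(s):=(1-p)/2+ps$ has $C_{ij}(Z)=T/p$ on links with two free endpoints, and $C_{ij}(Z)<T/p$ on the two end links. If $q\leq p$, Proposition~\ref{prop:comp} shows that $Z$ is the profile in~\eqref{eq:affine}. This contradicts the strict inequality on the end links, so $q>p$.

For large $n$, put $\varepsilon:=1/(|F|-1)$. Some link with two free endpoints has $b_i-b_j\leq\varepsilon$. On this link the two arguments in~\eqref{eq:sys} add up to at most $1+\varepsilon-q+2\sigma$. The inequalities $1/(xy)\geq4/(x+y)^2$ and $1/x+1/y\geq4/(x+y)$ give
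\[
\lambda T\geq\frac{4q}{(1+\varepsilon)^2-q^2},\qquad\text{respectively}\qquad
\lambda T\geq2\log\frac{1+\varepsilon+q}{1+\varepsilon-q}.
\]
Letting $n\to\infty$ yields $\limsup q\leq p$.
\end{proof}

The same equations also give the \emph{best} traffic-light schedule with a limited number of phases. Let $L=\emptyset$, and write $R_W(T)$ to show the dependence on the period. Call an admissible control \emph{$k$-phase} if each $u_i$ vanishes outside a union of at most $k$ disjoint arcs on which its neighboring rates vanish.

\begin{corollary}
The maximum of $R_P$ over all $k$-phase controls is $R_W(T/k)$. In particular, it is strictly smaller than $R_C$.
\end{corollary}

\begin{proof}
A sequential control of period $T/k$ attains this value. Now let $u$ be any $k$-phase control. Fix $i\in\{0,\dots,n\}$, and let $Q_\ell$ be the integral of $J_i$ over its $\ell$th arc. On this arc, the point $(\gamma_i,1-\gamma_{i+1})$ traverses a segment $a_\ell+Q_\ell(s-\frac12)\omega$, $s\in[0,1]$, uniformly with respect to $J_i\diff t$. Here $\omega=(1,1)$, except that $\omega=(0,1)$ for $i=0$ and $\omega=(1,0)$ for $i=n$. The function
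\[
\varphi(a,\rho):=\int_0^1c_{i,i+1}\bigl(a+\rho(s-\tfrac12)\omega\bigr)\diff s
\]
is jointly convex and even in $\rho$, and therefore nondecreasing in $\rho\geq0$. Put
\[
a:=\sum_\ell\frac{Q_\ell}{Q}a_\ell=(m_i,1-m_{i+1}),\qquad\rho:=\sum_\ell\frac{Q_\ell^2}{Q}\geq\frac Qk,
\]
where $m_i$ is again the mean of $\mu_i$. By~\eqref{eq:short} and Jensen's inequality,
\[
\frac1{R_P}=\sum_\ell\frac{Q_\ell}{Q}\varphi(a_\ell,Q_\ell)\geq\varphi(a,\rho)\geq\varphi(a,Q/k)=C_{i,i+1}(Z),
\]
where $Z_j(s):=m_j+(Q/k)(s-\frac12)$ for $j=1,\dots,n$. This is a profile, because for $i\geq1$ the numbers $m_i\pm\rho/2$ are averages of values of $\gamma_i$.

Let $X$ be the profile in~\eqref{eq:affine} for the period $T/k$. If $R_P>R_W(T/k)$, then $Z$ has a larger slope than $X$, and $C_{i,i+1}(X)=1/R_W(T/k)>C_{i,i+1}(Z)$ on every link. This contradicts Proposition~\ref{prop:comp}.
\end{proof}

The last example shows that Theorem~\ref{thm:main}(II) fails when two locked sites are adjacent.

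\begin{example}\label{exa:triple}
Let $n=4$, $\mean u_i=1$ for all $i$, and $u_1=u_2=u_3$, so that $L=\{2,3\}$. We activate $u_0$, $u_4$ and the middle block one at a time, in one of two cyclic orders:
\[
(u_0,\ u_4,\ \text{block})\qquad\text{or}\qquad(u_0,\ \text{half of the block's integral},\ u_4,\ \text{the other half}).
\]
Both controls satisfy conditions (a) and (b). We show that for small $T$ the second has a strictly smaller production rate.

Use the clock $\tau:=\int u_1\diff t$, and denote derivatives and averages with respect to $\tau$ by a prime and by $\langle\cdot\rangle$. In this clock the middle rates equal one. The quantity $1-\gamma_1$ is multiplied by $\exp(-T)$ at $\tau=0$, and $\gamma_4$ is multiplied by $\exp(-T)$ at $\tau=\theta T$. Here $\theta=0$ for the first order and $\theta=1/2$ for the second. The symmetry $x_i\mapsto1-x_{5-i}$ and uniqueness of the periodic solution give $1-\gamma_3(\tau)=\gamma_2(\tau+\theta T)$.

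The jump of $\gamma_1$ has size $Q$, so $b:=\min\gamma_1=1-Q/(1-\exp(-T))$. Integrating $\gamma_1'/\gamma_1=-(1-\gamma_2)$ between jumps shows that $m:=\langle\gamma_2\rangle$ equals $1-T^{-1}\log(1+Q/b)$. Thus $m>0$ is the same decreasing function of $Q$ for both orders. With $z:=\gamma_2-m$, the identity $Q/T=\langle\gamma_2(1-\gamma_3)\rangle$ becomes
\[
Q/T-m^2=K_\theta:=\langle z(\tau)z(\tau+\theta T)\rangle.
\]
The left-hand side increases with $Q$, and $K_0\geq0$. It therefore suffices to show that $K_{1/2}<0$.

Each $\gamma_i$ has oscillation at most $Q\leq T$. So $\gamma_2'$ and $\gamma_3'$, which have zero mean, are $O(T)$, and $\gamma_2,\gamma_3$ have oscillation $O(T^2)$. On $(0,T)$ we have $\gamma_1'=-R_P+O(T)$, and hence
\[
z'=(1-m)(\gamma_1-\langle\gamma_1\rangle)+O(T^2)=-\kappa(\tau-T/2)+O(T^2),\qquad\kappa:=(1-m)R_P.
\]
It follows that $z=-\frac12\kappa T^2B(\tau/T)+O(T^3)$, where $B$ is the $1$-periodic extension of $s^2-s+\frac16$ from $[0,1]$. Since $\int_0^1B(s)B(s+\frac12)\diff s=-7/1440$,
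\[
K_{1/2}=-\frac{7\kappa^2}{5760}T^4+O(T^5).
\]
Finally, $1-m\geq\langle\gamma_1(1-\gamma_2)\rangle=R_P$, so $\kappa\geq R_P^2$ is bounded away from zero by~\eqref{eq:u1}. Thus $K_{1/2}<0$ for all small $T$.
\end{example}

\section{Discussion}\label{sec:disc}

Combined with~\cite{MM}, our results describe both ends of the range of the GOE in the RFM. Production is largest when adjacent rates are proportional, and smallest when they take turns once per period. The worst case is governed by the dimensionless number $TR_C$, the production per period under constant rates. By~\eqref{eq:u1}, the relative loss is less than $TR_C/(1+TR_C)$ for every length, waveform and amplitude. On the other hand, $R_W<1/T$, so when $TR_C$ is large a badly timed control loses almost all of the production.

Three questions remain open. First, we do not know the exact minimum when the rates must stay above a fixed positive fraction of their averages. Second, Example~\ref{exa:triple} shows that relative phases matter once three consecutive rates are proportional. This occurs, for instance, when $n\geq4$ and only the initiation and exit rates vary. Our lower bounds remain valid in both settings, but need not be sharp. Third, sequential controls turn the TASEP into a discrete-time exclusion process of the kind studied in~\cite{RSSS}. It would be interesting to know whether they minimize the current in that model too.

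\begin{thebibliography}{99}
\bibitem{BE} R. A. Blythe and M. R. Evans, ``Nonequilibrium steady states of matrix-product form: a solver's guide,'' \emph{J. Phys. A}, vol.~40, pp.~R333--R441, 2007.
\bibitem{Reuveni} S. Reuveni, I. Meilijson, M. Kupiec, E. Ruppin, and T. Tuller, ``Genome-scale analysis of translation elongation with a ribosome flow model,'' \emph{PLoS Comput. Biol.}, vol.~7, e1002127, 2011.
\bibitem{MST} M. Margaliot, E. D. Sontag, and T. Tuller, ``Entrainment to periodic initiation and transition rates in a computational model for gene translation,'' \emph{PLoS ONE}, vol.~9, e96039, 2014.
\bibitem{Sadeghi} M. Sadeghi, M. A. Al-Radhawi, M. Margaliot, and E. D. Sontag, ``No switching policy is optimal for a positive linear system with a bottleneck entrance,'' arXiv:1905.08872, 2019.
\bibitem{Katriel} G. Katriel, ``Optimality of constant inflow for a linear system with a bottleneck entrance,'' arXiv:1912.05496, 2019.
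\bibitem{Ofir} R. Ofir, T. Kriecherbauer, L. Gr\"une, and M. Margaliot, ``On the gain of entrainment in the $n$-dimensional ribosome flow model,'' \emph{J. R. Soc. Interface}, vol.~20, 20220763, 2023; arXiv:2210.10404.
\bibitem{Katz} R. Katz, T. Kriecherbauer, L. Gr\"une, and M. Margaliot, ``On the gain of entrainment in a class of weakly contractive bilinear control systems,'' \emph{SIAM J. Control Optim.}, vol.~62, pp.~2723--2749, 2024.
\bibitem{MM} R. Massas and M. Margaliot, ``On the cost of entrainment in protein translation,'' arXiv:2607.25435, 2026.
\bibitem{Zhou} H. Zhou, ``Gain of entrainment in ribosome flow models with nonlinear steric hindrance: global rigidity and dimension-induced gain,'' arXiv:2610.10602, 2026.
\bibitem{BP} P. H. Brill and M. J. M. Posner, ``Level crossings in point processes applied to queues: single-server case,'' \emph{Oper. Res.}, vol.~25, pp.~662--674, 1977.
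\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.
\bibitem{RS} N. Rajewsky and M. Schreckenberg, ``Exact results for one-dimensional cellular automata with different types of updates,'' \emph{Physica A}, vol.~245, pp.~139--144, 1997.
\bibitem{RSSS} N. Rajewsky, L. Santen, A. Schadschneider, and M. Schreckenberg, ``The asymmetric exclusion process: comparison of update procedures,'' \emph{J. Stat. Phys.}, vol.~92, pp.~151--194, 1998.
\bibitem{MT} M. Margaliot and T. Tuller, ``Stability analysis of the ribosome flow model,'' \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.}, vol.~9, pp.~1545--1552, 2012.
\end{thebibliography}

\end{document}
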